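\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gDC}{\widehat\gamma^{DC}}
\newcommand{\gO}{\widehat\gamma^{Oracle}}

\begin{document}

\title{\bf The limit of divide and conquer for tail risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divide and conquer estimator averages estimates computed on $m$ machines with $n$ observations each. In extreme value analysis, the known oracle properties require at least one exceedance per machine, which allows only polynomially many machines. We determine how many machines averaging can tolerate. For heavy tails with second order parameter $\rho<0$, an average of local estimators can attain the oracle rate for the extreme value index if and only if $\log m=O(n^{|\rho|/(2+3|\rho|)})$. Strictly below this threshold, an explicit average is asymptotically equivalent to the oracle Hill estimator, even if almost no machine holds any of the observations that the oracle uses. For all $m$ and $n$, we determine the loss caused by averaging up to constants in the exponent. The same threshold holds for high quantiles. If each machine has its own distribution and the target is the mean extreme value index, it holds for all estimators, including those with access to the entire dataset.
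\end{abstract}

\section{Introduction}

A single insurer or bank observes few extreme losses. Tail risk can be measured more precisely by combining the records of many holders, but these records often cannot be merged. In a divide and conquer (DC) algorithm, each of $m$ machines reduces its $n$ observations to one estimate, and a central machine averages the estimates. The benchmark is the \emph{oracle estimator} based on all $N=mn$ observations. The DC estimator has the \emph{oracle property} if its distance to the oracle estimator is negligible compared to the error of the latter. Since averaging does not reduce bias, this property restricts $m$; see \cite{zhang}, \cite{shamir} and \cite{rosenblatt} for parametric problems.

For the peak-over-threshold approach, \cite{chen21} prove the oracle property for a wide class of estimators by approximating the tail empirical and quantile processes of all machines jointly. Each machine uses $k$ exceedances and the oracle uses $K=km$. Their conditions require $k$ to be polynomially larger than $m$, and imply $m=o(\sqrt n)$. For the estimator of \cite{hill}, \cite{chen22a} and \cite{daouia} also cover bounded $k$. Under a third order condition, \cite{chen22b} correct the leading bias term, which enlarges the polynomial range for $m$.

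In all these results $K\ge m$, and this looks unavoidable. Let $\rho<0$ be the second order parameter and write $\beta=-\rho$. The best possible rate for the extreme value index is
\[
r_N=N^{-\beta/(2\beta+1)},
\]
see \cite{hall} and \cite{drees}. The Hill estimator attains it with $K\asymp N^{2\beta/(2\beta+1)}$. If $m/n^{2\beta}\to\infty$, then $K/m\to0$, so almost no machine holds any of the top $K$ observations. Even a local Hill estimator with $k=1$ then has worst-case bias of order $n^{-\beta}\gg r_N$.

In this paper, we show that $n^{2\beta}$ is far from the true limit, and we identify that limit. Averaging can attain the oracle rate if and only if
\begin{equation}\label{eq:threshold}
\log m=O\big(n^{\beta/(3\beta+2)}\big).
\end{equation}
For $\rho=-1$, this replaces $m=O(n^2)$ by $\log m=O(n^{1/5})$. If \eqref{eq:threshold} holds with $o$ in place of $O$, our estimator has the full oracle property. Each machine sends one number, and no threshold or pilot estimate is shared. Moreover, the machines need not have the same scale, the same extreme value index or the same second order term. In that case we estimate their mean index at the rate $r_N$, and \eqref{eq:threshold} is necessary for \emph{any} estimator to do so.

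The main challenge is to construct, from $n$ observations, an estimator whose bias corresponds to a tail probability far below $1/n$, without increasing the variance of the average. We express the extreme value index exactly as the ratio of two generating functions at their common pole, and expand this ratio by Lagrange inversion. The truncated expansion is a polynomial in tail probabilities. In each of its monomials, the thresholds \emph{add up} to at most the oracle threshold. Because of this, the monomials of higher degree remove bias but add little variance. The lower bound uses the same structure in reverse: we construct two mixtures that differ only through groups of observations whose log-excesses have a large sum.

Unbiased estimation of an approximating polynomial, paired with moment matching lower bounds, is a known strategy in functional estimation \citep{lepski,cai}. It is related to higher order influence functions \citep{robins}. \cite{polyanskiy} show that, under general conditions, averages are rate optimal for additive functionals, with a rate given by a modulus of continuity over mixtures. This principle guides our lower bound, although we do not use their theorem. \cite{oorschot} study U-statistics for the extreme value index whose kernels, unlike ours, depend on a fixed number of top order statistics of a block.

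Section~\ref{sec:oracle} defines the estimator and states its oracle property. Section~\ref{sec:limit} gives the minimax risk of DC estimators. Section~\ref{sec:quantile} treats high quantiles, Section~\ref{sec:het} treats heterogeneous machines, and Section~\ref{sec:disc} discusses the scope of the results. The Appendix contains all proofs.

Throughout, $c$ and $C$ are positive constants that depend only on the class $\cF$ defined below and may change between occurrences. We write $[z^t]f$ or $f_t$ for the coefficient of $z^t$ in a power series $f$, and $\ell=\log N$.

\section{Oracle Property with Fewer Exceedances than Machines}\label{sec:oracle}

For a distribution function $F$ on $(0,\infty)$, let $U=\{1/(1-F)\}^{\leftarrow}$ and $q(t)=\log U(e^t)$ for $t>0$. Fix $\beta,A_0>0$ and $0<\gamma_-<\gamma_+$. Let $\cF$ be the class of all $F$ for which $q$ is locally absolutely continuous and, for some $\gamma=\gamma(F)\in[\gamma_-,\gamma_+]$,
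\begin{equation}\label{eq:class}
|q'(t)-\gamma|\le A_0e^{-\beta t}\quad\text{for almost all }t>0 .
\end{equation}
This is the von Mises form of a second order bound with $\rho=-\beta$, and $\gamma$ is the extreme value index. The scale is unrestricted, and no shape is imposed on the remainder. For suitable constants, $\cF$ contains the law of $\max(X,1)$ when $X$ follows a Fr\'echet, Burr or Student distribution.

Machine $j$ holds $X_1^{(j)},\dots,X_n^{(j)}$. Until Section~\ref{sec:het}, all observations are i.i.d.\ from $F\in\cF$. We may write $\log X_i^{(j)}=q(E_i^{(j)})$ with i.i.d.\ standard exponential $E_i^{(j)}$. In terms of the pooled order statistics, the oracle Hill estimator is
\[
\gO=\frac1K\sum_{i=1}^K\log X_{N-i+1,N}-\log X_{N-K,N}.
\]

We first define the polynomial that each machine estimates. For a nonnegative integrable random variable $Y$ and $t=0,1,\dots$, put
\begin{equation}\label{eq:sh}
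s_t=e^t\,\Prob(Y\ge t),\qquad h_t=e^t\,\E\{(Y-t-1)I(Y\ge t)\}.
\end{equation}
Note that $s_0=1$. Consider the formal power series
\[
S(z)=\sum_{t\ge0}s_tz^t,\qquad H(z)=\sum_{t\ge0}h_tz^t,\qquad \Phi(z)=z+\frac1{S(z)} .
\]
For an integer $L\ge0$ and a power series $f$, define
\begin{equation}\label{eq:theta}
\cS_L(f)=f_0+\sum_{t=1}^L\frac1t[z^{t-1}]\big(f'\Phi^t\big),\qquad \theta_L=\cS_L(H/S).
\end{equation}
For example, $\theta_0=h_0$ and $\theta_1=h_0+h_1-h_0s_1$.

Give $s_t$ and $h_t$ the \emph{weight} $t$, and let weights add under multiplication. The $t$th coefficients of $1/S$, $H/S$ and $\Phi$ are polynomials whose monomials have weight at most $t$. Hence every monomial of $\theta_L$ has weight at most $L$. It contains exactly one factor $h_t$, so its degree is at most $L+1$. A monomial of degree $d$ has the form $\prod_{l=1}^d\E\varphi_l(Y)$. Given $Y_1,\dots,Y_k$ with $k\ge d$, we estimate it by the average of $\prod_l\varphi_l(Y_{j_l})$ over distinct indices $j_1,\dots,j_d$. By linearity, this assigns to each polynomial $P$ of degree at most $k$ an unbiased U-statistic $\widehat P$.

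Choose integers with $L<k<n/2$. Omitting the index $j$, each machine proceeds as follows.
\begin{itemize}
\item Compute a pilot $\widetilde\gamma$, the projection onto $[\gamma_-,\gamma_+]$ of
$k^{-1}\sum_{i=k+1}^{2k}i\log(X_{n-i+1,n}/X_{n-i,n})$.
\item Put $Y_i=\widetilde\gamma^{-1}\log(X_{n-i+1,n}/X_{n-k,n})$ for $i=1,\dots,k$.
\item Compute $\widehat\theta_L$ from $Y_1,\dots,Y_k$ and transmit $T=\widetilde\gamma(1+\widehat\theta_L)$.
\end{itemize}
The distributed estimator is
\[
\gDC=\frac1m\sum_{j=1}^mT^{(j)} .
\]
For $L=0$ it is the distributed Hill estimator. For larger $L$, it behaves as if each machine used $ke^{-L}$ exceedances, a number that may be far below one.

We assume the following conditions on the integer sequences $K$, $k$ and $L$, as $N\to\infty$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $K\to\infty$ and $\sqrt K(K/N)^\beta=O(1)$.
\item\label{A2} $L\ge1$ and $mke^{-L}/K\to1$.
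\item\label{A3} $L^3/k\to0$, $L^2(k/n)^\beta\to0$ and $(\log n)/k\to0$.
\end{enumerate}

\begin{remark}\label{rem:choice}
Condition \ref{A1} concerns only the oracle: it keeps the asymptotic bias of $\gO$ finite. Suppose that \ref{A1} holds, $n\to\infty$ and $\log m=o(n^{\beta/(3\beta+2)})$. Then $\ell^{3+2/\beta}=o(n)$, so there is a sequence $k_0$ with $\ell^3/k_0\to0$ and $\ell^2(k_0/n)^\beta\to0$. Take
\[
L=\max\{1,\lceil\log(mk_0/K)\rceil\},\qquad k=\lceil Ke^L/m\rceil .
\]
Eventually $k\ge k_0$ and $L\le\ell+1$. If $L\ge2$ then $k\le ek_0+1$, and if $L=1$ then $k/n\le eK/N+1/n$. Hence \ref{A2} and \ref{A3} hold.
\end{remark}

\begin{theorem}\label{thm:oracle}
Under conditions \ref{A1}--\ref{A3}, uniformly in $F\in\cF$,
\[
\sqrt K\big(\gDC-\gO\big)=o_P(1).
\]
In particular, if $n\to\infty$ and $\log m=o(n^{\beta/(3\beta+2)})$, then the oracle property can be achieved for every $K$ satisfying \ref{A1}.
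\end{theorem}

The theorem rests on the following result for a single machine. Write
\[
\eta=(k/n)^\beta,\qquad p=ke^{-L}/n,\qquad \tau=L\big(\sqrt\eta+\sqrt{L/k}\big),\qquad t_N=\log(N/K),
\]
and
\[
\psi(v)=(v-1)I(v\ge0),\qquad b(t)=\int_0^\infty\{q'(t+v)-\gamma\}e^{-v}dv .
\]
Here $b(t)$ is the bias of the mean log-excess over $U(e^t)$. By \eqref{eq:class}, $|b(t)|+|b'(t)|\le Ce^{-\beta t}$ almost everywhere.

\begin{prop}\label{prop:local}
(i) There is $c_0>0$ such that, if $1\le L\le c_0k$ and $k\le c_0n$, then for all $F\in\cF$,
\[
(\E T-\gamma)^2\le Ce^{C\tau}p^{2\beta}+Ce^{-ck},\qquad \Var T\le Ce^{C\tau}\{(np)^{-1}+p^{2\beta}\}.
\]
(ii) Under \ref{A2} and \ref{A3},
\[
T=\gamma+b(t_N)+\frac{\gamma m}K\sum_{i=1}^n\psi(E_i-t_N)+R,
\]
where $\E R=o(p^\beta)$ and $\E R^2=o\{(np)^{-1}+p^{2\beta}\}$, uniformly in $F\in\cF$.
\end{prop}

\section{The Limit of Divide and Conquer}\label{sec:limit}

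We now allow arbitrary local estimators. For a measurable $g:\mathbb R^n\to\mathbb R$, which may depend on $m$, $n$ and $\cF$, put $\bar g=m^{-1}\sum_jg(X_1^{(j)},\dots,X_n^{(j)})$. Define
\[
\mathcal R^{DC}(m,n)=\inf_g\sup_{F\in\cF}\big\{\E_F(\bar g-\gamma)^2\big\}^{1/2},
\qquad
D_N=\log N\cdot\min\Big(1,\frac{\log N}n\Big)^{\beta/(2\beta+2)} .
\]

\begin{theorem}\label{thm:limit}
For all $m,n\ge1$,
\[
c\,e^{cD_N}r_N\le\mathcal R^{DC}(m,n)\le Ce^{CD_N}r_N .
\]
The lower bound also holds in probability: for every $g$,
\[
\sup_{F\in\cF}\Prob_F\big(|\bar g-\gamma|\ge c\,e^{cD_N}r_N\big)\ge c .
\]
\end{theorem}

The sequence $D_N$ is bounded exactly when \eqref{eq:threshold} holds. Moreover, for $K\asymp N^{2\beta/(2\beta+1)}$ we have $\gO-\gamma=O_P(r_N)$ uniformly in $F$, see \eqref{eq:hill} below. This gives the following conclusion.

\begin{corollary}
As $N\to\infty$, there is a DC estimator with error $O_P(r_N)$ uniformly over $\cF$ if and only if \eqref{eq:threshold} holds. If \eqref{eq:threshold} fails, no DC estimator has the oracle property uniformly over $\cF$ relative to the rate optimal Hill estimator.
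\end{corollary}

The lower bound follows from the next proposition. Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{prop}\label{prop:priors}
There is a constant $D_0$ such that, if $D_N\ge D_0$, then there are probability measures $\pi_+$ and $\pi_-$ on $\cF$ with
\[
\Big|\int\gamma\,d\pi_+-\int\gamma\,d\pi_-\Big|\ge c\,e^{cD_N}r_N,
\qquad
d_H^2\Big(\int F^{\otimes n}d\pi_+,\int F^{\otimes n}d\pi_-\Big)\le\frac1{16m}.
\]
\end{prop}

\section{Application to High Quantiles}\label{sec:quantile}

Consider the quantile $U(y)$ for $y\ge N$, that is, a value at risk at or beyond the range of the pooled sample. By \eqref{eq:class}, the limit $\sigma=\lim_{t\to\infty}\{q(t)-\gamma t\}$ exists, and
\begin{equation}\label{eq:U}
|\log U(y)-\sigma-\gamma\log y|\le Cy^{-\beta}.
\end{equation}
To estimate $\sigma$, we apply the operator in \eqref{eq:theta} to a second series. Define
\[
f^*=-(1+H/S)\log(\Phi-z\Phi'),\qquad \vartheta_L=\cS_L(f^*).
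\]
The monomials of $\vartheta_L$ again have weight at most $L$ and degree at most $L+1$. In addition to $T$, each machine transmits
\[
T^*=\log X_{n-k,n}+\widetilde\gamma\,\widehat\vartheta_L-T\sum_{i=k+1}^n\frac1i .
\]
The central machine estimates $\log U(y)$ by the average of the $m$ values $T^*+T\log y$. Thus local quantile estimates are averaged geometrically, as in \cite{daouia}.

For arbitrary local estimators $g_y$ of $\log U(y)$, define
\[
\mathcal R^{Q}(m,n)=\inf_{(g_y)}\ \sup_{F\in\cF}\ \sup_{y\ge N}\frac{[\E_F\{\bar g_y-\log U(y)\}^2]^{1/2}}{\log y}.
\]

\begin{theorem}\label{thm:quantile}
For all $m,n$ with $N\ge C$,
\[
c\,e^{cD_N}r_N\le\mathcal R^{Q}(m,n)\le Ce^{CD_N}r_N .
\]
\end{theorem}

The case $m=1$ shows that $r_N$ is the oracle rate for this loss. Hence \eqref{eq:threshold} is also the exact condition for high quantiles.

\section{Heterogeneous Machines}\label{sec:het}

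Assume now that all observations are independent and that those on machine $j$ follow $F_j\in\cF$. We impose no relation between $F_1,\dots,F_m$. The target is $\bar\gamma=m^{-1}\sum_j\gamma_j$, where $\gamma_j=\gamma(F_j)$. Merging the samples does not estimate $\bar\gamma$, because the pooled Hill estimator targets the index of the average distribution \citep{einmahl}. Define
\[
\mathcal R^{Het}(m,n)=\inf_{\widehat\gamma}\ \sup_{F_1,\dots,F_m\in\cF}\big\{\E(\widehat\gamma-\bar\gamma)^2\big\}^{1/2},
\]
where the infimum is over \emph{all} measurable functions of the $N$ observations and their machine labels.

\begin{theorem}\label{thm:het}
For all $m,n\ge1$,
\[
c\,e^{cD_N}r_N\le\mathcal R^{Het}(m,n)\le Ce^{CD_N}r_N .
\]
Moreover, under \ref{A1}--\ref{A3} and for any array of distributions in $\cF$,
\[
\frac{\sqrt K\,\big\{\gDC-\bar\gamma-m^{-1}\sum_jb_j(t_N)\big\}}{(m^{-1}\sum_j\gamma_j^2)^{1/2}}\ \xrightarrow{d}\ \mathcal N(0,1),
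\]
where $b_j$ is the function $b$ for $F_j$.
\end{theorem}

In particular, a common index is estimated with the oracle asymptotic variance $\gamma^2/K$, however much the scales of the machines differ.

\section{Discussion}\label{sec:disc}

\cite{chen21} compare the number of machines to the dimension in high dimensional statistics. Our results support this comparison: the restriction is on $\log m$ rather than on $m$.

For i.i.d.\ data, the lower bound concerns averaging. A central machine that receives enough order statistics can compute $\gO$ itself. For the mean index of heterogeneous machines, no amount of communication removes the limit.

Our results are restricted to $\gamma>0$, and the rate optimal tuning uses $\rho$. We do not match the constants in the exponents of Theorem~\ref{thm:limit}. When $\log m\asymp n^{\beta/(3\beta+2)}$, we obtain the oracle rate but do not decide whether the full oracle property is attainable. Finally, the oracle property is an asymptotic statement, and we have not studied the numerical performance of the estimator.

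\appendix
\section{Proofs}

\subsection{Preliminaries}

We use Lagrange's theorem in the following form \citep[Section 7.32]{whittaker}. Let $\Phi$ and $f$ be analytic on a closed disc centred at zero, with $|\Phi(z)|<|z|$ on its boundary. Then $z=\Phi(z)$ has exactly one root $\zeta$ in the disc, and
\begin{equation}\label{eq:lagrange}
f(\zeta)=f_0+\sum_{t\ge1}\Gamma_t(f),\qquad
\Gamma_t(f)=\frac1t[z^{t-1}](f'\Phi^t)=\sum_{i=1}^t\frac it f_i\,[z^{t-i}]\Phi^t .
\end{equation}
For a power series $f$, put $\|f\|_r=\sum_t|f_t|r^t$. This norm is submultiplicative, and
\begin{equation}\label{eq:module}
|(fg)_t|\,r^t\le\|g\|_r\max_{i\le t}|f_i|r^i .
\end{equation}

Consider one machine, under the assumptions of Proposition~\ref{prop:local}(i). Let $E_{(1)}>\dots>E_{(n)}$ be its ordered exponential variables. Put $u=E_{(k+1)}$, and let $\cG$ be the $\sigma$-field generated by $E_{(k+1)},\dots,E_{(n)}$. The excesses $V_1,\dots,V_k$ over $u$, listed in order of appearance, are i.i.d.\ standard exponential and independent of $\cG$. The pilot is $\cG$-measurable and $T$ is symmetric in the $Y_i$. We may therefore take
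\[
Y_i=\{q(u+V_i)-q(u)\}/\widetilde\gamma ,
\]
which are i.i.d.\ given $\cG$. From now on, \eqref{eq:sh} refers to this conditional law. Put
\[
\alpha=\widetilde\gamma/\gamma,\qquad \lambda=e^{1-\alpha},\qquad \mu=1/\alpha-1,\qquad \eps=\sqrt\eta+|\alpha-1| .
\]
We choose a sufficiently small constant $\eps_0$ first, and then a sufficiently small $c_0$.

\begin{lemma}\label{lem:event}
There is an event $\Omega\in\cG$ on which $|u-\log(n/k)|\le1/2$ and $\eps\le\eps_0$, such that
\begin{equation}\label{eq:bad}
\E\big\{(1+\widehat\theta_L^{\,2}+\widehat\vartheta_L^{\,2})I_{\Omega^c}\big\}\le Ce^{-ck}.
\end{equation}
Moreover, for each $a>0$ there is a constant $C_a$ such that
\begin{equation}\label{eq:moments}
\E\big\{(\eps L)^je^{a\eps L}I_\Omega\big\}\le C_a\tau^je^{C_a\tau},\qquad j=0,2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega_1$ be the event that $|u-\log(n/k)|\le1/2$ and $E_{(2k+1)}\ge\log\{n/(4k)\}$. The binomial Chernoff bound gives $\Prob(\Omega_1^c)\le Ce^{-ck}$. By R\'enyi's representation, the variables $i(E_{(i)}-E_{(i+1)})$, $k<i\le2k$, are i.i.d.\ standard exponential. Let $\bar Z$ be their mean and $\xi=\min(1,|\bar Z-1|)$, so that $\Prob(\xi>x)\le2e^{-ckx^2}$ for $x>0$.

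On $\Omega_1$, the pilot before projection equals $\{\gamma+O(\eta)\}\bar Z$. Hence $\eps\le C(\sqrt\eta+\xi)$, and $\Omega=\Omega_1\cap\{\eps\le\eps_0\}$ satisfies $\Prob(\Omega^c)\le Ce^{-ck}$. We have $\E e^{aL\xi}\le Ce^{Ca^2L^2/k}$ and $\E(L\xi)^4\le CL^4/k^2$. Since $L^2/k\le\tau$ and $L/\sqrt k\le\tau$, the Cauchy--Schwarz inequality gives \eqref{eq:moments}.

The absolute values of the coefficients of $\theta_L$ and $\vartheta_L$ sum to at most $C^L$. To see this, replace all $s_t$ and $h_t$ by one and all signs in the series expansions by plus; the resulting series converge at a small fixed $z>0$. Since $q$ is Lipschitz, $Y_i\le CV_i$. The U-statistic of each monomial is thus bounded by $Ce^L(1+\bar V)$, where $\bar V$ is the mean of the $V_i$. As $\bar V$ is independent of $\Omega$, the left side of \eqref{eq:bad} is at most $C^L\Prob(\Omega^c)$. Now use $L\le c_0k$.
\end{proof}

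\subsection{The bias}

Define
\[
W=(1-\lambda z)S-1,\qquad J=H-\mu S,\qquad B=\Phi-1,\qquad f=H/S-\mu .
\]
Since $\Phi-z=1/S=(1-\lambda z)/(1+W)$, we have
\begin{equation}\label{eq:identities}
B=(1-\lambda)z-\frac{(1-\lambda z)W}{1+W},\qquad f=J(\Phi-z)=(1-z)J+JB .
\end{equation}
Let $\Delta=\theta_L-\mu-J_L$, where $J_L=h_L-\mu s_L$.

\begin{lemma}\label{lem:bias}
On $\Omega$, we have $|\Delta|\le Cp^\beta\,\eps L\,e^{C\eps L}$.
\end{lemma}

\begin{proof}
Write $q(u+v)-q(u)=\gamma\{v+\varsigma(v)\}$. Then $\varsigma(0)=0$ and $|\varsigma'(v)|\le C\eta e^{-\beta v}\le1/2$. Hence $Y_i\ge t$ if and only if $V_i\ge v_t$, where $v_t+\varsigma(v_t)=\alpha t$ and $|v_t-\alpha t|\le C\eta$. Consequently,
\begin{equation}\label{eq:st}
s_t=e^{t-v_t}=\lambda^te^{\varsigma(v_t)},\qquad J_t=s_t\,b(u+v_t)/\widetilde\gamma .
\end{equation}
Put $r=\exp\{\beta-(2+\beta)\eps\}\ge e^{\beta/2}$. We have $W_0=0$ and $W_t=s_t-\lambda s_{t-1}$, so \eqref{eq:st} gives
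\[
|W_t|+|J_t|\le C\eta\lambda^te^{-\beta\alpha t}\le C\eta r^{-t}e^{-\eps t}.
\]
Thus $\|W\|_r+\|J\|_r\le C\eta/\eps\le C\eps$. By \eqref{eq:module} and \eqref{eq:identities},
\begin{equation}\label{eq:Bbounds}
\|B\|_r+\|f\|_r\le C\eps,\qquad |B_t|\le C\eta r^{-t}\ \ (t\ge2),
\end{equation}
and also $|f_t|\le C\eta r^{-t}$ and $|(JB)_t|\le C\eta\eps r^{-t}$. Since $\Phi_0=1$, the term $i=t$ in $\Gamma_t(f)$ is $f_t$. The other terms sum to at most $C\eta r^{-t}\{(1+\|B\|_r)^t-1\}$ in modulus. Therefore
\begin{equation}\label{eq:Gamma}
|\Gamma_t(f)-(J_t-J_{t-1})|\le C\eta\,\eps t\,e^{-(\beta-C\eps)t},\qquad t\ge1 .
\end{equation}

On $|z|\le e^{\beta/4}$ we have $|\Phi|\le1+C\eps<e^{\beta/4}$, so \eqref{eq:lagrange} applies. The root is $\zeta=1/\lambda$, and $f(\zeta)=0$ by \eqref{eq:identities}. Hence
\[
\theta_L-\mu=\cS_L(f)=-\sum_{t>L}\Gamma_t(f).
\]
Insert \eqref{eq:Gamma}. The main terms telescope to $J_L$. The errors sum to the stated bound, because $\eta e^{-\beta L}=p^\beta$.
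\end{proof}

\subsection{The variance}

Let $x=(s_1,\dots,s_L,h_0,\dots,h_L)$ be a vector of variables, and let $x^0$ be its true value. For a polynomial $P(x)$, let $\partial_d(P)$ be the largest modulus of its partial derivatives of order $d$ at $x^0$.

\begin{lemma}\label{lem:ustat}
Let $P$ have $\cG$-measurable coefficients, and monomials of weight at most $L$ and degree at most $L+1$. On $\Omega$,
\[
\Var(\widehat P\mid\cG)\le\frac{Ce^{\eps L}}{np}\sum_{d=1}^{L+1}\frac{\partial_d(P)^2}{d!\,(d-1)!}\Big(\frac{CL}k\Big)^{d-1}.
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\cG$. Write $x_i^0=\E\varphi_i(Y)$ as in \eqref{eq:sh}, and let $t_i$ be the weight of $x_i$. Taylor expansion of $P$ at $x^0$ shows that $\widehat P-P(x^0)=\sum_{d\ge1}U_d/d!$, where $U_d$ is the U-statistic with kernel
\[
G_d(y_1,\dots,y_d)=\sum_{i_1,\dots,i_d}\frac{\partial^dP(x^0)}{\partial x_{i_1}\cdots\partial x_{i_d}}\prod_{l=1}^d\{\varphi_{i_l}(y_l)-x^0_{i_l}\}.
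\]
These kernels are symmetric and completely degenerate, so this is the Hoeffding decomposition. As $k(k-1)\cdots(k-d+1)\ge(k/e)^d$,
\[
\Var\widehat P=\sum_{d\ge1}\frac{\E G_d^2}{d!\,k(k-1)\cdots(k-d+1)}\le\sum_{d\ge1}\frac{e^d\,\E G_d^2}{d!\,k^d}.
\]

For $t_i\le t_j$, \eqref{eq:st} gives
\[
\E|\varphi_i\varphi_j|\le C(1+t_j-t_i)e^{t_i+\eps t_j}
=Ce^{(1+\eps)(t_i+t_j)/2}(1+t_j-t_i)e^{-(1-\eps)(t_j-t_i)/2}.
\]
At most two coordinates share a weight. By the Schur test, the covariance matrix of the $\varphi_i(Y)$ is at most $C\operatorname{diag}(e^{(1+\eps)t_i})$ in the positive semidefinite order. This order is preserved by tensor powers. Hence
\[
\E G_d^2\le C^d\partial_d(P)^2\sum_{t=0}^L\binom{t+d-1}{d-1}e^{(1+\eps)t}
\le C^d\partial_d(P)^2\frac{L^{d-1}}{(d-1)!}e^{(1+\eps)L}.
\]
The sum stops at $L$ because a derivative vanishes if its variables have total weight above $L$. Finally, $e^L/k=1/(np)$.
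\end{proof}

\begin{lemma}\label{lem:var}
Regard $\Delta$ as a polynomial in $x$, with $\mu$ fixed. Then
\[
\E\{\Var(\widehat\Delta\mid\cG)I_\Omega\}\le C\tau^2e^{C\tau}/(np).
\]
\end{lemma}

\begin{proof}
Fix $d\le L+1$ coordinates, with repetitions allowed, and let $0<\delta\le2\eps_0$. For each of them, add to $x^0$ a complex increment of modulus at most $\delta/d$ in that coordinate. Keep $\lambda$, $\mu$ and the other coefficients of $S$ and $H$ fixed. The identities \eqref{eq:identities} remain valid. The perturbed series satisfy $\|W\|_1+\|J\|_1\le C(\eps+\delta)$, and hence $\|B\|_1+\|f\|_1\le C(\eps+\delta)$.

For $t\le L$, the coefficients of $\Phi^t$ are dominated by those of $(1+\sum_i|B_i|z^i)^L$. The last expression in \eqref{eq:lagrange} therefore gives, for any series $g$,
\begin{equation}\label{eq:l1}
\Big|\cS_L(g)-\sum_{t=0}^Lg_t\Big|\le\|g\|_1\big\{(1+\|B\|_1)^L-1\big\}.
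\end{equation}
Since $\sum_{t\le L}f_t=J_L+\sum_{t\le L}(JB)_t$, on the whole polydisc of increments we have
\[
|\Delta|\le C(\eps+\delta)^2L\,e^{C(\eps+\delta)L}.
\]
By Cauchy's estimate, $\partial_d(\Delta)$ is at most $(d/\delta)^d$ times this bound. Take $\delta=\eps$ for $d=1$ and $\delta=\eps_0d/L$ for $d\ge2$. This yields
\[
\partial_1(\Delta)\le C\eps Le^{C\eps L},\qquad \partial_d(\Delta)\le(CL)^{d-1}e^{C\eps L}\quad(d\ge2).
\]
By Lemma~\ref{lem:ustat},
\[
\Var(\widehat\Delta\mid\cG)\le\frac{Ce^{C\eps L}}{np}\Big\{(\eps L)^2+\sum_{d\ge2}\frac{(CL^3/k)^{d-1}}{d!\,(d-1)!}\Big\}.
\]
Since $L^3/k\le\tau^2$, the series is at most $C\tau^2e^{C\tau}$. Now apply \eqref{eq:moments}.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:local} and Theorem \ref{thm:oracle}}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Since $\widetilde\gamma(1+\mu)=\gamma$, on $\Omega$ we have $T-\gamma=\Lambda+\widetilde\gamma\widehat\Delta$, where
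\[
\Lambda=\widetilde\gamma\widehat J_L=\frac{e^L}k\sum_{i=1}^k\{q(u+V_i)-q(u+v_L)-\gamma\}I(V_i\ge v_L).
\]
Here $\Var(\Lambda\mid\cG)\le Ce^{2L-v_L}/k\le Ce^{\eps L}/(np)$. Put $\mathcal B=\E(T\mid\cG)-\gamma$. By \eqref{eq:st} and Lemma~\ref{lem:bias}, on $\Omega$,
\begin{equation}\label{eq:condbias}
\mathcal B=e^{L-v_L}b(u+v_L)+O(p^\beta\eps Le^{C\eps L}),\qquad |\mathcal B|\le Cp^\beta e^{C\eps L}.
\end{equation}
Lemmas~\ref{lem:event} and \ref{lem:var} now give
\[
\E\mathcal B^2\le Ce^{C\tau}p^{2\beta}+Ce^{-ck},\qquad \E\Var(T\mid\cG)\le Ce^{C\tau}/(np)+Ce^{-ck}.
\]
As $e^{-ck}\le C/k\le C/(np)$, part (i) follows.

For (ii), we argue along an arbitrary sequence of distributions in $\cF$. Condition \ref{A3} gives $\tau\to0$ and $L+\log(1/p)=o(k)$. Condition \ref{A2} gives $t_N=\log(n/k)+L+o(1)$. Put $v^*=t_N-u$. On $\Omega$, the variables $\eps L$, $v_L-L$ and $v^*-L$ tend to zero in probability. By \eqref{eq:moments}, every fixed moment of $e^{\eps L}I_\Omega$ is bounded. Hence \eqref{eq:condbias}, the bounds on $b$ and $b'$, uniform integrability and \eqref{eq:bad} yield
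\begin{equation}\label{eq:biasconv}
\E\{\mathcal B-b(t_N)\}^2=o(p^{2\beta}).
\end{equation}
Let $Z=(\gamma m/K)\sum_{i\le n}\psi(E_i-t_N)$. Since $\E Z=0$, \eqref{eq:biasconv} gives $\E R=o(p^\beta)$.

On $\Omega$, eventually $|v^*-L|\le3/4$, so $v^*>0$. Thus $Z=(\gamma m/K)\sum_{i\le k}\psi(V_i-v^*)$, which has conditional mean zero. Substitute $V_i=L+y$ and use $q'=\gamma+O(\eta)$ above $u$, together with \ref{A2}. We obtain
\[
np\Var(\Lambda-Z\mid\cG)\le C\int_{\mathbb R}\{\psi(y+L-v_L)-\psi(y+L-v^*)\}^2e^{-y}dy+o(1)e^{\eps L}.
\]
By continuity of translations in $L^2(e^{-y}dy)$, the right side tends to zero in probability. It is bounded by $Ce^{\eps L}$, so its expectation on $\Omega$ also tends to zero. Combining this with Lemma~\ref{lem:var} and \eqref{eq:biasconv} gives the required bound for $\E(R^2I_\Omega)$. Finally, $\E Z^4\le Ce^{3L}$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality, $\E(R^2I_{\Omega^c})\le Ce^{-ck}=o(p^{2\beta})$.
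\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The second moment of the average of the $m$ remainders is at most $(\E R)^2+\E R^2/m$. By Proposition~\ref{prop:local}(ii) and \ref{A1}, this is $o(1/K)$. It therefore suffices to show that, under \ref{A1} and uniformly in $F$,
\begin{equation}\label{eq:hill}
\gO=\gamma+b(t_N)+\frac\gamma K\sum_{i,j}\psi(E_i^{(j)}-t_N)+o_P(K^{-1/2}).
\end{equation}

Let $u^*$ be the $(K+1)$th largest of all $E_i^{(j)}$, so that $u^*-t_N=O_P(K^{-1/2})$. Split $q(t)$ into $\gamma t$ and $q(t)-\gamma t$. Given $u^*$, the contribution of the second part to $\gO$ has mean $b(u^*)$ and variance at most $Ce^{-2\beta u^*}/K$. It thus equals $b(t_N)+o_P(K^{-1/2})$.

The first part contributes $\gamma\int_{u^*}^\infty Q(t)dt$, where $Q(t)=K^{-1}\#\{(i,j):E_i^{(j)}>t\}$ does not depend on $F$. The tail empirical process $\sqrt K\{Q(t_N+x)-e^{-x}\}$ converges weakly on $[-1,1]$ to a continuous process \citep[Section 5.1]{dehaan}. Since $Q(u^*)=1$, it follows that
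\[
\int_{t_N}^{u^*}Q(t)dt=u^*-t_N+O_P(K^{-1})=Q(t_N)-1+o_P(K^{-1/2}).
\]
As $\int_{t_N}^\infty Q(t)dt-Q(t_N)=K^{-1}\sum_{i,j}\psi(E_i^{(j)}-t_N)$, we obtain \eqref{eq:hill}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:priors}}

Since $\ell\ge D_N$, we may assume that $\ell$ is large. Note also that
\begin{equation}\label{eq:nsmall}
D_N\ge1\quad\Longrightarrow\quad n\le\ell^{3+2/\beta}.
\end{equation}
In this subsection only, we redefine $p$ and $\eta$, and introduce $\nu$, by
\[
p=a_2\min(1,\ell/n)^{1/(\beta+1)},\qquad \eta=a_0p^\beta,\qquad \nu=a_1\sqrt\eta .
\]
Here $a_1=c_*/(16\beta+8)$ with $c_*=e^{-1-\beta/2}/2$. The constants $a_0\le1$ and then $a_2<1$ are chosen sufficiently small. This makes $\eta$, $\nu$ and $\eta/\nu$ as small as needed. The constants $c$ and $C$ in Steps 1--3 do not depend on $a_0$ or $a_2$. Observe that $\nu\ell$ is a constant multiple of $D_N$. We write $*$ for convolution on $[0,\infty)$ and $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi]$.

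\medskip\noindent\emph{Step 1: a family in $\cF$.} Put
\[
w_\phi(v)=\eta e^{-(\beta+\nu)v}\cos(\lfloor v\rfloor\phi)I(v\ge4).
\]
Let $s_\phi$ solve $s_\phi'=-w_\phi*s_\phi$ with $s_\phi(0)=1$. Explicitly,
\begin{equation}\label{eq:volterra}
s_\phi(y)=1+\sum_{d\ge1}\frac{(-1)^d}{d!}\int(y-v_1-\dots-v_d)_+^d\prod_{i=1}^dw_\phi(v_i)\,dv .
\end{equation}
The transform $\widehat w_\phi(z)=\int e^{zv}w_\phi(v)dv$ is bounded by $C\eta$ on $|z|\le\min(1,\beta)/2$. By Lagrange's theorem, it has a unique fixed point $\chi_\phi$ in this disc. This point is real by symmetry, and $|\chi_\phi|\le C\eta$.

Drop the index $\phi$ for the moment. Put $\varrho(y)=e^{\chi y}s(y)$ and $\bar w(y)=\int_y^\infty e^{\chi v}w(v)dv$. Since $\bar w(0)=\chi$, integration by parts gives $\varrho'=\bar w+\bar w*\varrho'$. We have $|\bar w(y)|\le C\eta e^{-(\beta+\nu-\chi)y}$, so Gronwall's inequality yields $|\varrho'(y)|\le C\eta e^{-(\beta+\nu-C\eta)y}$. Hence $|\varrho-1|\le C\eta$, and $\kappa=-s'/s=\chi-\varrho'/\varrho$ satisfies
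\begin{equation}\label{eq:hazard}
|\kappa(y)|\le C\eta,\qquad |\kappa(y)-\chi|\le C\eta e^{-(\beta+\nu-C\eta)y}.
\end{equation}

Let $\gamma_0=(\gamma_-+\gamma_+)/2$ and $y_0=\log(1/p)$. Let $F_\phi$ be the law of $e^{\gamma_0\Xi}$, where $\Xi\ge0$ has hazard rate $1$ on $[0,y_0]$ and $1+\kappa_\phi(y)$ at $y_0+y$. Equivalently, $\Prob(\Xi>y_0+y)=pe^{-y}s_\phi(y)$ for $y\ge0$. The extreme value index is $\gamma_\phi=\gamma_0/(1+\chi_\phi)$.

For $t\le y_0$ we have $|q'(t)-\gamma_\phi|\le C\eta\le Ca_0e^{-\beta t}$. For $t>y_0$, write $t=y_0+y+\int_0^y\kappa\le y_0+(1+C\eta)y$. Then $q'(t)=\gamma_0/\{1+\kappa(y)\}$. Since $\eta/\nu$ is small, \eqref{eq:hazard} again gives $|q'(t)-\gamma_\phi|\le Ca_0e^{-\beta t}$. Thus $F_\phi\in\cF$ for small $a_0$.

For an integer $M\ge8$, let $\pi_\pm$ be the law of $F_\phi$ when $\phi$ has density $(1\pm\cos M\phi)/(2\pi)$.

\medskip\noindent\emph{Step 2: separation of the means.} The two means of $\gamma$ differ by $2\gamma_0|\delta_M|$, where $\delta_M=\langle\cos(M\phi)\chi_\phi/(1+\chi_\phi)\rangle$. Apply \eqref{eq:lagrange} to $\widehat w_\phi$ and $z/(1+z)$. This gives the uniformly convergent series
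\[
\frac{\chi_\phi}{1+\chi_\phi}=\sum_{d\ge1}\frac1{d!}\int P_d(v_1+\dots+v_d)\prod_{i=1}^dw_\phi(v_i)\,dv,
\]
where
\[
P_d(x)=\sum_{i=0}^{d-1}(-1)^i(i+1)\frac{(d-1)!}{(d-1-i)!}x^{d-1-i}.
\]
On the support of the integrand, $x\ge4d$. There each term of $P_d$ is at most half the previous one in modulus, so $P_d(x)\ge x^{d-1}/2$.

For positive integers $t_i$, the average $\langle\cos(M\phi)\prod_{i\le d}\cos(t_i\phi)\rangle$ is nonnegative, and it is at least $2^{-d}$ if $\sum t_i=M$. All contributions to $\delta_M$ are therefore nonnegative. Keep one value $d\le M/8$, and only the unit cubes on which $\lfloor v_i\rfloor\ge4$ and $\sum\lfloor v_i\rfloor=M$. There are $\binom{M-3d-1}{d-1}\ge\{M/(2d)\}^{d-1}$ such cubes. Using $d!\le d^{d-1}$ and $\nu\le1$,
\[
\delta_M\ge\frac{M^{d-1}}{2\,d!}\Big(\frac M{2d}\Big)^{d-1}\Big(\frac\eta2\Big)^de^{-(\beta+\nu)(M+d)}
\ge c\,\eta e^{-(\beta+\nu)M}\Big(\frac{e\,c_*^2M^2\eta}{d^2}\Big)^{d-1}.
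\]
The choice $d=\max(1,\lfloor c_*M\sqrt\eta\rfloor)$ gives
\begin{equation}\label{eq:signal}
\delta_M\ge c\,\eta\exp\{-(\beta+\nu)M+c_*M\sqrt\eta\}.
\end{equation}

\medskip\noindent\emph{Step 3: distance between the mixtures.} Relative to the standard exponential law, $\Xi$ has density $1$ below $y_0$ and $1+x_\phi(y)$ at $y_0+y$, where $x_\phi=s_\phi-s_\phi'-1$. In particular, $\int_0^\infty x_\phi(y)e^{-y}dy=0$. Let $\mathcal L_\phi$ be the corresponding likelihood ratio for $n$ observations.

We first bound $\langle\mathcal L_\phi\rangle$ from below. By \eqref{eq:hazard},
\[
\kappa_\phi(y)=\int_0^yw_\phi(v)\exp\Big(\int_{y-v}^y\kappa_\phi\Big)dv=\int_0^yw_\phi(v)dv+O(\eta^2).
\]
Since $\langle w_\phi(v)\rangle=0$, we have $\langle\kappa_\phi(y)\rangle=O(\eta^2)$ uniformly in $y$. Also, $\log\{1+x_\phi(y)\}=\log\{1+\kappa_\phi(y)\}-\int_0^y\kappa_\phi$. Jensen's inequality now gives
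\[
\langle\mathcal L_\phi\rangle\ge\exp\langle\log\mathcal L_\phi\rangle\ge\prod_{i:\,\Xi_i>y_0}\omega(\Xi_i-y_0)^{-1},\qquad \omega(y)=e^{C\eta^2(1+y)} .
\]
Let $d_H^2$ be the squared Hellinger distance between the two mixtures, and let $\E_0$ denote expectation under the exponential law. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ yields
\begin{equation}\label{eq:hell}
d_H^2\le2\,\E_0\frac{\langle\mathcal L_\phi\cos M\phi\rangle^2}{\langle\mathcal L_\phi\rangle}
\le2\big\langle\!\big\langle\{1+p\cK(\phi,\phi')\}^n\cos M\phi\cos M\phi'\big\rangle\!\big\rangle ,
\end{equation}
where the last average is over $\phi$ and $\phi'$, and
\[
\cK(\phi,\phi')=\int_0^\infty\big\{x_\phi x_{\phi'}\omega+(1+x_\phi+x_{\phi'})(\omega-1)\big\}(y)\,e^{-y}dy .
\]

Next we bound the Fourier coefficients of $\cK$. By \eqref{eq:volterra}, $x_\phi(y)$ is a trigonometric polynomial in $\phi$ of degree at most $y$. For complex $\phi$ with $|\operatorname{Im}\phi|\le\beta+1/4$, we have $|w_\phi(v)|\le\eta e^{v/4}$. Apply Gronwall's inequality to $s'=-(1*w)-(1*w)*s'$. This gives $|s'_\phi(y)|\le4\eta e^{(1/4+4\eta)y}$, and hence $|x_\phi(y)|\le20\eta e^{(1/4+4\eta)y}$. Shifting the contour, the Fourier coefficient of $x_\phi(y)$ at frequency $i\in\mathbb Z$ is bounded in modulus by
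\[
20\eta\,e^{(1/4+4\eta)y-(\beta+1/4)|i|}I(y\ge|i|).
\]
Since $\omega(y)\le2e^{\eta y}$ and $0\le\omega(y)-1\le C\eta^2e^{y/4}$, the coefficient of $\cK$ at frequency $(i,j)$ satisfies
\[
|\cK_{ij}|\le C\eta^2\exp\big\{-(\beta+1/4)(|i|+|j|)-(1/2-9\eta)\max(|i|,|j|)\big\}.
\]
Use $2\max(|i|,|j|)=|i|+|j|+\big||i|-|j|\big|$ and $\nu\ge9\eta$ to obtain
\[
|\cK_{ij}|\,e^{(\beta+1/2-\nu)(|i|+|j|)}\le C\eta^2\exp\big\{-\nu(|i|+|j|)/2-\big||i|-|j|\big|/5\big\}.
\]
These weighted coefficients have supremum at most $C\eta^2$ and sum at most $C\eta^2/\nu$. The weight is submultiplicative. Hence, for $d\ge1$, the coefficients of $\cK^d$ at $(\pm M,\pm M)$ are bounded by $C\eta^2(C\eta^2/\nu)^{d-1}e^{-(2\beta+1-2\nu)M}$. Expanding the power in \eqref{eq:hell}, we conclude that
\begin{equation}\label{eq:noise}
d_H^2\le Cnp\eta^2\exp\big\{-(2\beta+1)M+2\nu M+Cnp\eta^2/\nu\big\}.
\end{equation}

\medskip\noindent\emph{Step 4: choice of $M$.} We have $np\eta\le a_2\ell$. For small $a_2$, it follows that $Cnp\eta^2/\nu\le Ca_2a_1^{-2}\nu\ell\le\nu\ell$. Take
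\[
M=\Big\lceil\log p+\frac{(1+4\nu)\ell}{2\beta+1}\Big\rceil .
\]
By \eqref{eq:nsmall}, $\log(1/p)=O(\log\ell)$. With $\nu\le\beta/4$ and $D_0$ large, we get $\ell/(4\beta+2)\le M\le\ell$. Then \eqref{eq:noise} gives
\[
m\,d_H^2\le CNp^{2\beta+1}e^{-(2\beta+1)M+3\nu\ell}\le Ce^{-\nu\ell}\le1/16
\]
for large $D_0$. On the other hand, $\eta e^{-\beta M}\ge c\,r_Ne^{-2\nu\ell}$ and $c_*M\sqrt\eta\ge4\nu\ell$. By \eqref{eq:signal}, $\delta_M\ge c\,r_Ne^{\nu\ell}$. Since $\nu\ell$ is a constant multiple of $D_N$, the proof is complete. \qed

\subsection{Proofs of Theorems \ref{thm:limit} and \ref{thm:het}}\label{app:minimax}

\noindent\emph{Upper bounds.} Let $c_1$ be a small constant. If $N$ is bounded or $\ell>c_1n$, then $Ce^{CD_N}r_N\ge\gamma_+$ for large $C$, and a constant estimator suffices. Otherwise, put $p_*=N^{-1/(2\beta+1)}$ and use $\gDC$ with
\begin{equation}\label{eq:tuning}
k=\big\lceil\max\{n(\ell/n)^{1/(\beta+1)},\,enp_*\}\big\rceil,\qquad L=\big\lfloor\log\{k/(np_*)\}\big\rfloor .
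\end{equation}
Then $1\le L\le\ell$ and $p_*\le p\le ep_*$. For small $c_1$ and large $N$, both $\ell/k$ and $k/n$ are small. Thus Proposition~\ref{prop:local}(i) applies, and $e^{-ck}\le1/N\le r_N^2$. If the first entry attains the maximum in \eqref{eq:tuning}, then $\tau\le CD_N$. If the second does, then $L=1$ and $\tau\le2$. For any $F_1,\dots,F_m\in\cF$, it follows that
\begin{equation}\label{eq:mse}
\E(\gDC-\bar\gamma)^2\le\sup_F(\E_FT-\gamma)^2+\frac1m\sup_F\Var_FT\le Ce^{CD_N}r_N^2 .
\end{equation}

\medskip\noindent\emph{Asymptotic normality.} Apply Proposition~\ref{prop:local}(ii) on each machine. As in the proof of Theorem~\ref{thm:oracle}, the average remainder is $o_P(K^{-1/2})$. The variables $K^{-1/2}\gamma_j\psi(E_i^{(j)}-t_N)$ are independent and centred. Their variances sum to $m^{-1}\sum_j\gamma_j^2$, and their fourth moments sum to $O(1/K)$. Lyapunov's theorem applies.

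\medskip\noindent\emph{Lower bounds for $D_N\le D_0$.} Let $t_*=\ell/(2\beta+1)$. Consider i.i.d.\ data with either $q(t)=\gamma_0t$ or $q(t)=\gamma_0t+a\,r_N(t-t_*)_+$. For a small constant $a$, both laws belong to $\cF$. The Kullback--Leibler divergence between the two samples is at most $CNe^{-t_*}a^2r_N^2=Ca^2$. By the two point method, every estimator errs by at least $a\,r_N/2$ with probability at least $1/4$ under one of the two laws. This proves all the lower bounds in this range, for any fixed $D_0$.

\medskip\noindent\emph{Lower bounds for $D_N\ge D_0$.} By \eqref{eq:nsmall}, increasing $D_0$ makes $m^{-1/2}/r_N$ as small as needed. Let $\delta$ be the gap between the means in Proposition~\ref{prop:priors}. Draw $F_1,\dots,F_m$ independently, either all from $\pi_+$ or all from $\pi_-$. The two laws of the data are within total variation distance $(m\,d_H^2)^{1/2}\le1/4$. Any test between them thus has average error probability at least $3/8$. By Chebyshev's inequality, $\bar\gamma$ is within $\delta/4$ of its mean with probability at least $7/8$. Consider the test that selects the mean nearer to a given estimator $\widehat\gamma$. It shows that $\Prob(|\widehat\gamma-\bar\gamma|\ge\delta/4)\ge1/4$ for some $F_1,\dots,F_m$. This completes the proof of Theorem~\ref{thm:het}.

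For Theorem~\ref{thm:limit}, suppose that $\Prob_F(|\bar g-\gamma|>x)\le10^{-4}$ for all $F\in\cF$. We truncate $g$ in order to control its moments. The partial sums $\Sigma_j$ of any i.i.d.\ variables satisfy
\[
\Prob\Big(\max_{j\le m}|\Sigma_j|>30t\Big)\le9\,\Prob(|\Sigma_m|>t),\qquad t>0,
\]
see \cite{montgomery} and \citet[Theorem 1.1.5]{pena}. Put $A=60mx+\gamma_+$ and $g^\circ=gI(|g|\le A)$. Applying the inequality to $g-\gamma$ shows that $g^\circ=g$ on all machines, except with probability at most $9\cdot10^{-4}$. Hence $\Sigma=m(\overline{g^\circ}-\gamma)$ satisfies $\Prob_F(|\Sigma|>mx)\le10^{-3}$.

The centred summands of $\Sigma$ are bounded by $2A$, so
\[
\E\Sigma^4\le8\big\{(\E\Sigma)^4+3(\Var\Sigma)^2+4A^2\Var\Sigma\big\}.
\]
If $\E\Sigma^2\ge4A^2$, this gives $\E\Sigma^4\le32(\E\Sigma^2)^2$. The Paley--Zygmund inequality then yields $\Prob(\Sigma^2>2A^2)\ge1/128$, a contradiction. Thus $\E_F(\overline{g^\circ}-\gamma)^2\le4A^2/m^2$ for every $F\in\cF$. The first inequality in \eqref{eq:mse} holds for any local statistic. Applied to $g^\circ$, it shows that $\mathcal R^{Het}(m,n)\le C(x+1/m)$. By Theorem~\ref{thm:het}, and since $1/m$ is small relative to $r_N$, we obtain $x\ge c\,e^{cD_N}r_N$. This proves the lower bound in probability, which implies the bound for $\mathcal R^{DC}$. \qed

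\subsection{Proof of Theorem \ref{thm:quantile}}

Given $(g_y)$, the statistic $(g_{N^2}-g_N)/\ell$ is a local estimator of $\gamma$. By \eqref{eq:U}, $\mathcal R^{DC}\le3\mathcal R^Q+CN^{-\beta}$. Since $N^{-\beta}=o(r_N)$, the lower bound follows from Theorem~\ref{thm:limit}.

For the upper bound, by \eqref{eq:U} and \eqref{eq:mse} it suffices to estimate $\sigma$ with root mean squared error at most $C\ell e^{CD_N}r_N$. If $\ell>c_1n$, the local statistic $\log X_1$ does so. Otherwise, we use $T^*$ with the tuning \eqref{eq:tuning}.

We first bound the bias of $\vartheta_L$ on $\Omega$. Put $\Psi=\Phi-z\Phi'-1=\sum_{t\ge2}(1-t)B_tz^t$. By \eqref{eq:Bbounds}, $|\Psi_t|\le C\eta tr^{-t}$. For $r_1=re^{-C_1\eps}$ with a large constant $C_1$, we have $\|\Psi\|_{r_1}\le C\eta/(C_1\eps)^2\le1/2$. For small $\eps_0$, also $r_1\ge e^{\beta/2}$. Hence $f^*$ is the product of $\Psi$ and a series with bounded $\|\cdot\|_{r_1}$ norm. By \eqref{eq:module}, $|f^*_t|\le C\eta tr_1^{-t}$, and so $|\Gamma_t(f^*)|\le C\eta te^{-(\beta-C\eps)t}$. Lagrange's theorem gives
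\[
|\vartheta_L-f^*(\zeta)|\le CLp^\beta e^{C\eps L}.
\]
At $\zeta=1/\lambda$ we have $1+H/S=1+\mu+f=1/\alpha$ and $\Phi-z\Phi'=1/(1+W)$. The series $1+W(\zeta)$ telescopes to $\lim_ts_t\lambda^{-t}$, which equals $e^{\varsigma(\infty)}$ by \eqref{eq:st}. Therefore
\[
\widetilde\gamma f^*(\zeta)=\gamma\varsigma(\infty)=\sigma+\gamma u-q(u).
\]

For the variance, use the polydisc from the proof of Lemma~\ref{lem:var} with $\delta=\eps_0d/L$. Only coordinates of total weight at most $L$ give a nonzero derivative. For these, the perturbation of $zS'$ has $\|\cdot\|_1$ norm at most $\eps_0$. It follows that $\|W\|_1+\|zW'\|_1\le C\eps_0$. By \eqref{eq:identities}, $\|\Psi\|_1\le1/2$ and $\|f^*\|_1\le C$. Then \eqref{eq:l1} gives $|\vartheta_L|\le Ce^{C\eps L+Cd}$ on the polydisc, so that $\partial_d(\vartheta_L)\le(CL)^de^{C\eps L}$. By Lemma~\ref{lem:ustat}, on $\Omega$,
\[
\Var(\widehat\vartheta_L\mid\cG)\le CL^2e^{C\eps L+C\tau}/(np).
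\]

Put $R^*=\widetilde\gamma\widehat\vartheta_L-\{\sigma+\gamma u-q(u)\}$, where the term in braces is always bounded by $C$. By the last three displays and Lemma~\ref{lem:event}, $R^*/L$ satisfies the bias and variance bounds stated for $T-\gamma$ in Proposition~\ref{prop:local}(i). Finally, $\E u=\sum_{i=k+1}^n1/i\le\ell$ and $\Var u\le1/k\le1/(np)$, while
\[
T^*-\sigma=R^*+\gamma(u-\E u)-(T-\gamma)\E u .
\]
Since $L\le\ell$, the variable $(T^*-\sigma)/\ell$ satisfies the same bounds. Averaging as in \eqref{eq:mse} completes the proof. \qed

\end{document}
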